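\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\textup{ad}}}
\newcommand{\Kact}{K_{\textup{act}}}
\newcommand{\Obar}{\overline{\Omega}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Convexity and the finite bang-bang principle]{Convexity characterizes the finite bang-bang principle for a parabolic boundary control problem with supremum-norm terminal observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider box-constrained Neumann boundary control of the heat equation in a bounded smooth domain of dimension $d\ge2$. The objective is the supremum-norm distance to a continuous terminal state that cannot be reached. In one dimension, the optimal control of such a problem is known to switch only finitely often. We prove that this principle extends to higher dimensions precisely for convex domains. In a convex domain, the optimal control has bounded variation in space and time up to the final time, with an a priori bound. It switches finitely often at every boundary point outside a closed set of finite $(d-2)$-dimensional measure, and this dimension is sharp. In every nonconvex domain, there is a smooth, compactly supported target whose optimal control switches infinitely often at all points of an open part of the boundary. The main tool is a perimeter bound for zero sets of Laplace integrals of measures whose positive and negative parts have disjoint supports.
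\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

We study the switching behavior of solutions of the problem
\begin{equation}\label{eq:P}\tag{P}
\left.
\begin{aligned}
\text{Minimize } & \|y(T,\cdot)-y_d\|_{C(\Obar)}\\
\text{s.t. } &
\left\{
\begin{aligned}
\partial_t y-\Delta y&=0&&\text{in }(0,T)\times\Omega,\\
\partial_\nu y&=u&&\text{on }\Sigma:=(0,T)\times\Gamma,\\
y&=0&&\text{on }\{0\}\times\Omega,
\end{aligned}
\right.\\
\text{and } & u\in\Uad:=\{v\in L^\infty(\Sigma)\mid -1\le v\le1\text{ a.e.}\}.
\end{aligned}
\quad\right\}
\end{equation}
Throughout, $\Omega\subset\R^d$, $d\ge2$, is a bounded, connected, open set with $C^\infty$-boundary $\Gamma$ and outer normal $\nu$, the time $T>0$ is fixed, and $y_d\in C(\Obar)$. If the optimal value is positive, then \eqref{eq:P} has a unique optimal control $\bar u$, and $|\bar u|=1$ a.e. We ask whether $\bar u$ can \emph{chatter}, that is, switch infinitely often as $t\to T$. Our main result, Theorem~\ref{th:main}, states that the following are equivalent:
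\begin{itemize}
\item $\Omega$ is convex;
\item $\bar u\in BV(\Sigma)$ for every continuous target with positive optimal value;
\item for every such target, $\bar u(\cdot,\xi)$ switches finitely often for almost every $\xi\in\Gamma$.
\end{itemize}
For convex domains, Theorem~\ref{th:convex} gives more. The total variation of $\bar u$ is bounded in terms of $\Omega$, $T$, the modulus of continuity of $y_d$, and a positive lower bound for the optimal value. Moreover, chattering is confined to a closed subset of $\Gamma$ of finite $(d-2)$-dimensional measure. For $d=2$, this is a finite set.

To explain the background, we start in one dimension. If the terminal error is measured in the supremum norm and the target is continuous and unreachable, then the optimal control has finitely many switching points. This \emph{finite bang-bang principle} dates from the nineteen-seventies; see \cite{GS,Karafiat} and the references in \cite{Christof,TW}. Whether it also holds for the $L^2$-norm was open for a long time, cf.\ \cite{Tr}, until Christof \cite{Christof} constructed a chattering solution. As he points out, the issue matters because finite switching yields $BV$-regularity of the control, which is used in the analysis of discretizations. His example shows that the choice of norm is essential for this regularity. It thus raises the question of how far the protection offered by the supremum norm extends.

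For $d\ge2$, the classical results of Glashoff and Weck \cite{GW} and Schmidt and Weck \cite{SW} give the bang-bang property. We are not aware of an earlier result on the number of switches or on the total variation up to $t=T$ in this setting. The switching set is the nodal set of the boundary trace of a caloric function. Nodal sets of parabolic equations are studied in \cite{HKM,HL,HJ}, but those estimates are local and depend on a frequency or doubling bound. Here the caloric function starts from a measure, it may be exponentially small, and we need an estimate that reaches the starting time.

The one-dimensional principle can be understood through the order of the real line. A continuous error passes only finitely often between its maximum and its minimum, so the terminal datum of the adjoint equation has finitely many sign changes, and the heat flow does not create new ones. For $d\ge2$, all that remains is that this datum is a measure whose positive and negative parts have disjoint supports. These supports, and the distribution of mass on them, can be arbitrarily irregular. Local estimates suggest that the switching surfaces move with speed $O((T-t)^{-1})$, which just fails to be integrable. We proceed as follows:
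\begin{enumerate}[label=\roman*)]
\item We write the trace of the adjoint state as a Laplace integral in $\sigma=(T-t)^{-1}$. For convex domains, we show that its amplitude varies slowly. The proof needs no asymptotic expansion of the heat kernel, so flat boundary parts and grazing rays are allowed.
\item We introduce finitely many model interfaces, on which a positive and a negative piece of the integral balance. A monotonicity argument shows that they travel only a finite total distance.
\item Outside a set that behaves as if it had codimension two, the relevant exponents in the integral are almost collinear. There, Descartes' rule of signs bounds the variation of the control by that of the model interfaces.
\item In a nonconvex domain, shortest paths branch at the boundary. Two disjoint sets can therefore be equidistant from an open part of $\Gamma$, and we let them dominate the adjoint state in turn.
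\end{enumerate}

Several ideas are borrowed. The alternating construction in step iv) is modeled on the blocks in \cite{Christof}, and defining the target after the adjoint state follows \cite{Christof,Tr}. The branching of geodesics at obstacles is classical \cite{ABB}. So is the link between short-time heat flow and distance \cite{Norris,Varadhan}; see \cite{BMM} for a recent version with nonconstant boundary data. Steps ii) and iii) are guided by tropical limits of zero sets \cite{Mikhalkin} and by the stratification of the singularities of convex functions \cite{AAC}, although no theorem from these works is used.

The paper is organized as follows. Section~\ref{sec:2} fixes the notation. Section~\ref{sec:3} contains steps ii) and iii) in a form that does not refer to \eqref{eq:P}. Section~\ref{sec:4} treats convex domains. Section~\ref{sec:5} constructs the chattering solutions and completes the characterization.

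\section{Basic notation}\label{sec:2}

We write $B(z,r)$ for open Euclidean balls and $\mathcal H^k$ for the Hausdorff measure, and we set $\sgn0:=0$ and $\dist(z,\emptyset):=\infty$. The length of a shortest path in $\Obar$ defines the intrinsic distance $\dist_\Omega$. The letters $c,C$ denote positive constants that may change from line to line.

For a finite signed Borel measure $\mu$, the supports of the positive and negative parts are denoted by $K_+$ and $K_-$. Given a compact set $K\subset\R^d$ and $\delta>0$, we let $\mathcal M_\delta(K)$ be the set of all $\mu$ on $K$ with
\[
|\mu|(K)=1\qquad\text{and}\qquad |a-a'|\ge\delta\quad\forall a\in K_+,\ a'\in K_-.
\]
This set is weak-$*$ compact. Indeed, along a subsequence of any sequence in it, the positive and negative parts converge. Their limits have total mass one, and their supports are again at least $\delta$ apart.

For $w\in L^1_{\rm loc}(U)$, $U\subset\R^k$ open, and $X\in\R^k\setminus\{0\}$, we denote by $|D_Xw|(U)\in[0,\infty]$ the total variation of the distribution $X\cdot\nabla w$. It is absolutely homogeneous and subadditive in $X$, and countably subadditive in $U$. The sum over the coordinate directions is $|Dw|(U)$. We often use the slicing formula \cite[Theorem 3.103]{AFP}
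\begin{equation}\label{eq:slice}
|D_Xw|(U)=|X|\int_{X^\perp}\operatorname{Var}\bigl(w;U\cap(z+\R X)\bigr)\dd z,
\end{equation}
where $\operatorname{Var}$ is the essential variation. On $\Sigma$, the total variation and the space $BV(\Sigma)$ are defined through a fixed finite atlas of $\Gamma$.

\section{An auxiliary result on Laplace integrals}\label{sec:3}

Let $O\subset\R^n$, $n\ge1$, be open, let $K\subset\R^d$ be compact, and let $\psi\in C^\infty(O\times\R^d)$. Let $A\colon(\sigma_*,\infty)\times O\times K\to(0,\infty)$, $\sigma_*\ge1$, be continuous together with all its derivatives in the first two arguments. We assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item For each $x\in O$, the map $a\mapsto b(x,a):=(\psi(x,a),\nabla_x\psi(x,a))$ is injective on $K$.
\item There are $N>0$, $\varepsilon\in(0,1]$, and constants $C_{k,\alpha}$ such that
\[
\sigma^{-N}\le A\le\sigma^N,\qquad
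|\partial_\sigma^k\partial_x^\alpha A|\le C_{k,\alpha}\,\sigma^{|\alpha|-\varepsilon}A\quad\text{whenever }k+|\alpha|\ge1.
\]
\end{enumerate}
For $\mu\in\mathcal M_\delta(K)$, we consider
\begin{equation}\label{eq:f}
f(\sigma,x):=\int_K\e^{-\sigma\psi(x,a)}A(\sigma,x,a)\dd\mu(a).
\end{equation}
The control problem will lead us to the question
\begin{equation}\label{eq:Q}\tag{Q}
\text{\emph{Does $(s,x)\mapsto\sgn f(1/s,x)$ have finite variation up to $s=0$, locally in $x$?}}
\end{equation}
Theorem~\ref{th:laplace} gives a positive answer. We begin with a standard consequence of Rolle's theorem.

\begin{lemma}[Zeros of finite order]\label{lem:rolle}
Suppose that the derivatives of order at most $m+1$ of a smooth function $F$ are bounded by $M$ on $B(0,1)\subset\R^{n+1}$, and that $|\partial^\alpha F(0)|\ge1/M$ for some $|\alpha|\le m$. Then $F\ne0$ a.e.\ in $B(0,r)$ and $|D\sgn F|(B(0,r))\le C$, where $r,C>0$ depend only on $n,m,M$.
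\end{lemma}

\begin{proof}
Let $k=|\alpha|$. The homogeneous polynomial $X\mapsto(X\cdot\nabla)^kF(0)$ has bounded coefficients, one of which is bounded away from zero. Its modulus is therefore at least $c$ on a spherical cap of radius $c$. This cap contains $n+1$ unit vectors whose determinant has modulus at least $c$. For each of them, $(X\cdot\nabla)^kF$ has no zero in $B(0,r)$ if $r$ is small. By Rolle's theorem, $F$ has at most $k$ zeros on each chord of $B(0,r)$ parallel to $X$. Fubini's theorem and \eqref{eq:slice} give the assertions.
\end{proof}

Fix $x_0\in O$ and $\delta>0$. In the rest of this section, constants may depend on $x_0$, $\delta$, and the data above, but not on $\mu\in\mathcal M_\delta(K)$.

By (A1) and compactness, there is $\kappa>0$ such that $|b(x_0,a)-b(x_0,a')|\ge12\kappa$ for all $a,a'\in K$ with $|a-a'|\ge\delta$. We cut $K_+$ and $K_-$ along a grid of half-open cubes and call the nonempty pieces $K_i$ \emph{clusters}. Pick $a_i\in K_i$ and write $b_i=(b_i^0,b_i'):=b(x_0,a_i)\in\R\times\R^n$. We choose the grid and balls $V=B(x_0,r)$ and $V'=B(x_0,2r)\Subset O$, independently of $\mu$, such that
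\begin{equation}\label{eq:cluster}
|b(x,a)-b_i|\le\kappa\qquad\forall x\in V',\ a\in K_i.
\end{equation}
The number of clusters is at most $C$. By a \emph{pair} we mean indices $(i,j)$ with $K_i\subset K_+$ and $K_j\subset K_-$. A pair is of \emph{type I} if $|b_i^0-b_j^0|\ge6\kappa$, and of \emph{type II} otherwise. In the second case, $|b_i'-b_j'|\ge6\kappa$, and we set $e_{ij}:=(b_i'-b_j')/|b_i'-b_j'|$.

For Borel sets $M\subset K$ with $|\mu|(M)>0$, define
\[
\Lambda_M(\sigma,x):=\log\int_M\e^{-\sigma\psi(x,a)}\dd|\mu|(a).
\]
The gradient of $\Lambda_M$ is the average of the gradient of $-\sigma\psi$ with respect to the probability measure $\e^{-\sigma\psi-\Lambda_M}|\mu|$ on $M$. We abbreviate $\Lambda:=\Lambda_K$ and, for clusters of positive mass,
\[
\Lambda_i:=\Lambda_{K_i},\qquad\chi_{ij}:=\sgn(\Lambda_i-\Lambda_j).
\]
The jump sets of the functions $\chi_{ij}$ are our model interfaces.

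\begin{lemma}[Motion of the model interfaces]\label{lem:interface}
Let $S\ge1$ and $M\ge0$. If $(i,j)$ is a pair with $|\mu|(K_i),|\mu|(K_j)\ge\e^{-MS}$, then
\[
|D_\sigma\chi_{ij}|\bigl((S,\infty)\times V'\bigr)\le C(1+M).
\]
\end{lemma}

\begin{proof}
For a pair of type I, $\Lambda_i-\Lambda_j$ is strictly monotone in $\sigma$ by \eqref{eq:cluster}, and the claim follows from \eqref{eq:slice}.

Let the pair be of type II and put $F_i:=-\Lambda_i/\sigma$. For $\sigma\ge S$, we have $|F_i|\le C+M$. Moreover, $\e^{-F_i}$ is the $L^\sigma$-norm of $\e^{-\psi(x,\cdot)}$ with respect to a measure of mass at most one. By H\"older's inequality, $F_i$ is thus nonincreasing in $\sigma$. The same holds for $F_j$.

Restrict both functions to a chord $\{x^\perp+te_{ij}\mid t\in I\}$ of $V'$, where $x^\perp\perp e_{ij}$, and let $\lambda:=e_{ij}\cdot(b_i'+b_j')/2$. By \eqref{eq:cluster},
\[
\partial_tF_i\ge\lambda+2\kappa,\qquad\partial_tF_j\le\lambda-2\kappa.
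\]
Hence $h_\sigma(t):=\max(F_i,F_j)-\lambda t$ has a unique minimizer $t(\sigma)\in\overline I$, and
\[
\chi_{ij}=\sgn(t(\sigma)-t)\ \text{ on }I,\qquad
h_\sigma(t)\ge\min h_\sigma+2\kappa|t-t(\sigma)|\ \text{ on }\overline I.
\]
For $\sigma<\sigma'$, the monotonicity gives
\[
\min h_\sigma=h_\sigma(t(\sigma))\ge h_{\sigma'}(t(\sigma))\ge\min h_{\sigma'}+2\kappa|t(\sigma)-t(\sigma')|.
\]
These inequalities telescope, so $t(\cdot)$ has variation at most $C(1+M)$ on $(S,\infty)$. The $\sigma$-variation of $\chi_{ij}$ on $(S,\infty)\times I$ is at most twice that of $t(\cdot)$. It remains to integrate over $x^\perp$.
\end{proof}

The next lemma compares $\sgn f$ with the model interfaces. It is essential that the factor in front of the last sum does not grow with $S$.

\begin{lemma}[Comparison on a dyadic block]\label{lem:block}
There are $S_0,C_0,C$ with the following property. For $S\ge S_0$, the zeros of $f$ in $[S,2S]\times V$ are contained in an open set $U_S\subset(S/2,4S)\times V'$ such that
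\[
|D_\sigma\sgn f|(U_S)+\frac1{S^2}\sum_{l=1}^n|D_{x_l}\sgn f|(U_S)
\le\frac C{(\log S)^2}+C\sum_{(i,j)\in\mathcal P_S}|D_\sigma\chi_{ij}|\bigl((S/2,4S)\times V'\bigr).
\]
Here, $\mathcal P_S$ is the set of pairs with $|\mu|(K_i),|\mu|(K_j)\ge\e^{-C_0S}$.
\end{lemma}

\begin{proof}
Let $S$ be large, $L:=\log S$, and $R:=L^4$. Up to the last step, all derivatives, volumes, and variations refer to the variable $z=(\sigma,Sx)\in\R^{n+1}$. We denote the $\sigma$-direction by $e_0$ and set
\[
Y:=[S,2S]\times SV,\qquad Y':=(S/2,4S)\times SV'.
\]
Balls of radius $2R$ with center in $Y$ lie in the convex set $Y'$.

\smallskip
\emph{Step 1: Elementary estimates.}
Let
\[
\beta(z,a):=\nabla_z(-\sigma\psi)=-\bigl(\psi,(\sigma/S)\nabla_x\psi\bigr).
\]
On $Y'\times K$, this function is uniformly bounded and uniformly Lipschitz in $a$. Its $z$-derivatives of any fixed positive order are $O(1/S)$. In particular, all $\Lambda_M$ are $C$-Lipschitz on $Y'$. By \eqref{eq:cluster},
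\begin{equation}\label{eq:sep}
|\beta(z,a)-\beta(z,a')|\ge5\kappa\qquad\forall a\in K_+,\ a'\in K_-.
\end{equation}
For each pair of clusters of positive mass, there is a constant unit vector $X_{ij}$, namely $\pm e_0$ or $(0,-e_{ij})$, such that
\begin{equation}\label{eq:trans}
X_{ij}\cdot\nabla(\Lambda_i-\Lambda_j)\ge2\kappa\quad\text{on }Y'.
\end{equation}
Thus $\Lambda_i-\Lambda_j$ increases in all directions of a cone of fixed aperture. Fubini's theorem and \eqref{eq:slice} yield
\begin{equation}\label{eq:area}
\bigl|\{z\in Y'\mid|\Lambda_i-\Lambda_j|\le t\}\bigr|\le CtS^n\quad\forall t>0,\qquad|D\chi_{ij}|(Y')\le CS^n.
\end{equation}

Put $H:=\e^{-\sigma\psi}A$ and $P:=\int H\dd|\mu|$. If $q$ is a polynomial on $\R^{n+1}$ of degree at most $m$ with coefficients bounded by $\|q\|$, then the product rule and (A2) give
\begin{equation}\label{eq:symbol}
\Bigl|q(\nabla)f-\int q(\beta)H\dd\mu\Bigr|\le C_m\|q\|S^{-\varepsilon}P\quad\text{on }Y'.
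\end{equation}
Likewise, $|\partial^\alpha f|\le C_\alpha P$ and $|\nabla P|\le CP$.

At a zero $z\in Y'$ of $f$, the sets $K_+$ and $K_-$ each contribute one half of $P(z)$. By (A2), there is thus a pair with
\begin{equation}\label{eq:dominant}
\Lambda(z)-CL\le\Lambda_i(z),\Lambda_j(z)\le\Lambda(z).
\end{equation}
Since $|\Lambda_M-\log|\mu|(M)|\le CS$ for all $M$, this pair belongs to $\mathcal P_S$ if $C_0$ is chosen large enough.

Let $Z$ be a maximal set of zeros of $f$ in $Y$ with mutual distances at least $R$. The balls $B(z_0,R)$, $z_0\in Z$, cover the zeros in $Y$, and their doubles have bounded overlap. We take their union as $U_S$. By \eqref{eq:dominant}, each of the disjoint balls $B(z_0,1)$ lies in a set $\{|\Lambda_i-\Lambda_j|\le CL\}$. Hence \eqref{eq:area} implies
\begin{equation}\label{eq:countall}
\#Z\le CLS^n.
\end{equation}

\smallskip
\emph{Step 2: A rough bound.}
For each $z\in Y'$, there is a polynomial $q$ with $\pm q\ge1$ on $\beta(z,K_\pm)$ whose degree and coefficients are bounded by $C$. To see this, cover a fixed ball containing the range of $\beta$ by finitely many closed cubes of diameter $\kappa$. By \eqref{eq:sep}, the cubes meeting $\beta(z,K_+)$ are disjoint from those meeting $\beta(z,K_-)$. The Weierstrass theorem provides a polynomial for each of the finitely many possible configurations.

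By \eqref{eq:symbol}, $q(\nabla)f(z)\ge P(z)/2$. Lemma~\ref{lem:rolle} therefore applies to $f(z+\cdot)/P(z)$, with uniform constants, at each $z\in U_S$. It follows that
\begin{equation}\label{eq:rough}
|D\sgn f|(B(z_0,R))\le CR^{n+1}\qquad\forall z_0\in Z.
\end{equation}

\smallskip
\emph{Step 3: Most points of $Z$ are flat.}
Cut the clusters into at most $L^C$ Borel \emph{cells} of diameter at most $L^{-5}$, and discard those of mass zero. Given $z_0\in Z$, let $\Kact$ be the union of all cells $M$ with $\Lambda_M(z_0)\ge\Lambda(z_0)-L^5$. The Lipschitz bound and $R=L^4$ imply
\begin{equation}\label{eq:inactive}
\int_{K\setminus\Kact}\e^{-\sigma\psi}\dd|\mu|\le\e^{\Lambda-L^5/2}\quad\text{on }B(z_0,2R).
\end{equation}
In view of \eqref{eq:dominant}, $\Kact$ meets both $K_+$ and $K_-$. We call $z_0$ \emph{flat} if $\beta(z_0,\Kact)$ lies within distance $L^{-3}$ of a straight line, and we claim that
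\begin{equation}\label{eq:countbad}
\#\{z_0\in Z\mid z_0\text{ is not flat}\}\le L^CS^{n-1}.
\end{equation}

Suppose that $z_0$ is not flat. By \eqref{eq:sep}, there are cells $M_1,M_2,M_3\subset\Kact$ and vectors $\beta_l\in\beta(z_0,M_l)$ such that $|\beta_2-\beta_1|\ge5\kappa$ and $\beta_3$ has distance more than $L^{-3}$ from the line through $\beta_1$ and $\beta_2$. We assign one such triple of cells to $z_0$. The matrix $\Xi$ with rows $\beta_2-\beta_1$ and $\beta_3-\beta_1$ is bounded, so both of its singular values are at least $cL^{-3}$. Set
\[
\Psi:=(\Lambda_{M_2}-\Lambda_{M_1},\ \Lambda_{M_3}-\Lambda_{M_1}).
\]
On the convex set $Y'':=Y'\cap B(z_0,2SL^{-5})$, the Jacobian of $\Psi$ is $\Xi+O(L^{-5})$. Consequently, $|\Psi(z)-\Psi(\tilde z)|\ge cL^{-3}|z-\tilde z|$ whenever $z,\tilde z\in Y''$ differ by an element of the two-dimensional row space of $\Xi$. By Fubini's theorem,
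\[
\bigl|\{z\in Y''\mid|\Psi(z)|\le3L^5\}\bigr|\le CL^{16}S^{n-1}.
\]
This set contains the unit ball around every nonflat point of $Z$ that has the same triple of cells and lies within distance $SL^{-5}$ of $z_0$. There are at most $L^C$ triples, and $Y$ is covered by $L^C$ sets of diameter $SL^{-5}$. This proves \eqref{eq:countbad}.

\smallskip
\emph{Step 4: Descartes' rule near a flat point.}
Let $z_0$ be flat and let $v$ be a unit vector along the associated line. Write $B:=B(z_0,R)$ and $2B:=B(z_0,2R)$. We show that
\begin{equation}\label{eq:compare}
|D_X\sgn f|(B)\le C\sum_{(i,j)\in\mathcal P_S}|D_X\chi_{ij}|(2B)
\qquad\text{if }|X|\le L^2\text{ and }\tfrac12\le X\cdot v\le\tfrac32.
\end{equation}
By flatness and since $R/S\le L^{-3}$,
\begin{equation}\label{eq:line}
\beta(z,a)=\beta_*+\tau(a)v+O(L^{-3})\qquad\forall z\in2B,\ a\in\Kact,
\end{equation}
with a constant vector $\beta_*$ and a continuous function $\tau$, both bounded by $C$. Put $\theta(a):=X\cdot(\beta_*+\tau(a)v)$. Then $X\cdot\beta(z,a)=\theta(a)+O(1/L)$.

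The closures of $\theta(\Kact\cap K_+)$ and $\theta(\Kact\cap K_-)$ lie in a common interval of length $C$. By \eqref{eq:sep}, they are at least $2\kappa$ apart. Hence only $m\le C$ gaps of their union have one endpoint in each set. Let $\theta_1,\dots,\theta_m$ be the midpoints of these gaps. For a suitable choice of the overall sign, $q(t):=\pm\prod_l(t-\theta_l)$ satisfies
\[
q(X\cdot\beta(z,a))\ge c\ \text{ on }\Kact\cap K_+,\qquad q(X\cdot\beta(z,a))\le-c\ \text{ on }\Kact\cap K_-
\]
for all $z\in2B$. The polynomial $\zeta\mapsto q(X\cdot\zeta)$ has coefficients bounded by $L^C$. Now \eqref{eq:symbol}, \eqref{eq:inactive}, and (A2) give
\[
q(X\cdot\nabla)f\ge\bigl(c-L^CS^{-\varepsilon}-L^CS^{2N}\e^{-L^5/2}\bigr)P>0\quad\text{on }B.
\]
By Rolle's theorem, each operator $\partial_t-\theta_l=\e^{\theta_lt}\partial_t\e^{-\theta_lt}$ lowers the number of zeros on an interval by at most one. Thus $f$ has at most $m$ zeros on each chord of $B$ parallel to $X$. (This is Laguerre's proof of the rule of signs; cf.\ \cite[Part V]{PS}.) The variation of $\sgn f$ on such a chord is at most $2m$, and it vanishes if the chord contains no zero.

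Suppose that the chord contains a zero $z$, and take a pair as in \eqref{eq:dominant}. Then $\Lambda_i,\Lambda_j\ge\Lambda-CR$ on $2B$. By \eqref{eq:inactive}, the complement of $\Kact$ has weight at most $\e^{-L^5/4}$ in the averages that represent $\nabla\Lambda_i$ and $\nabla\Lambda_j$. So \eqref{eq:line} shows that
\[
\nabla(\Lambda_i-\Lambda_j)=\tau_{ij}v+O(L^{-3})\quad\text{on }2B
\]
with a scalar function $\tau_{ij}$, and \eqref{eq:trans} forces $|\tau_{ij}|\ge\kappa$. Hence $|X\cdot\nabla(\Lambda_i-\Lambda_j)|\ge\kappa/4$ on $2B$. As $|\Lambda_i(z)-\Lambda_j(z)|\le CL$, the function $t\mapsto(\Lambda_i-\Lambda_j)(z+tX)$ changes sign at some $t$ with $|t|\le CL$. This happens inside $2B$ because $|tX|\le CL^3<R$. Thus $\chi_{ij}$ has variation two on the corresponding chord of $2B$. Formula \eqref{eq:slice} now yields \eqref{eq:compare}.

If $|v\cdot e_0|\ge L^{-2}$, we use \eqref{eq:compare} with $X=e_0/(v\cdot e_0)$. Otherwise, we use it with $X_\pm=v\pm\frac12L^2e_0$ and note that $e_0=L^{-2}(X_+-X_-)$. In both cases,
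\begin{equation}\label{eq:flat}
|D_{e_0}\sgn f|(B)\le C\sum_{(i,j)\in\mathcal P_S}\Bigl(|D_{e_0}\chi_{ij}|(2B)+L^{-2}|D\chi_{ij}|(2B)\Bigr).
\end{equation}

\smallskip
\emph{Step 5: Summation.}
We sum \eqref{eq:flat} over the flat points, using the bounded overlap and \eqref{eq:area}. For the other points, we use \eqref{eq:rough} and \eqref{eq:countbad}. The result is
\[
|D_{e_0}\sgn f|(U_S)\le C\sum_{(i,j)\in\mathcal P_S}|D_{e_0}\chi_{ij}|(Y')+CL^{-2}S^n+L^CS^{n-1}.
\]
By \eqref{eq:countall} and \eqref{eq:rough}, we also have $|D\sgn f|(U_S)\le L^CS^n$. Returning to the variables $(\sigma,x)$ multiplies variations in $\sigma$ by $S^{-n}$ and variations in $x$ by $S^{1-n}$. Since $L^C/S\le L^{-2}$ for large $S$, the lemma follows.
\end{proof}

\begin{theorem}[Answer to \eqref{eq:Q}]\label{th:laplace}
Assume \textup{(A1)} and \textup{(A2)}, and let $x_0\in O$ and $\delta>0$. Then there are a ball $V$ around $x_0$ and constants $s_0,C>0$ such that, for every $\mu\in\mathcal M_\delta(K)$, the function $(s,x)\mapsto\sgn f(1/s,x)$ has total variation at most $C$ on $(0,s_0)\times V$.
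\end{theorem}

\begin{proof}
We may assume that $S_0$ is a power of two, and we set $s_0:=1/S_0$. The substitution $s=1/\sigma$ preserves the variation in the first variable. On $U_S$, it multiplies the variations in $x$ by at most $4S^{-2}$. Since $\sgn f$ is locally constant away from the zeros of $f$, it suffices to sum the estimate of Lemma~\ref{lem:block} over $S=2^k\ge S_0$.

The terms $(\log S)^{-2}$ are summable. For a given pair, let $S_{ij}$ be the first such $S$ with $(i,j)\in\mathcal P_S$, if there is one. The intervals $(S/2,4S)$ have bounded overlap, so this pair contributes at most $C|D_\sigma\chi_{ij}|((S_{ij}/2,\infty)\times V')$. This is bounded by Lemma~\ref{lem:interface} with $M=2C_0$.
\end{proof}

\section{The finite bang-bang principle in convex domains}\label{sec:4}

We first collect some facts that do not require convexity. Let $G(s,z,a)$ be the Neumann heat kernel of $\Omega$. It is smooth and positive on $(0,\infty)\times\Obar\times\Obar$ and symmetric in $z,a$. The terminal state for a control $u$ is
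\[
y_u(T,a)=\int_0^T\int_\Gamma G(T-t,\xi,a)u(t,\xi)\dd\xi\dd t.
\]
The usual Gaussian bound gives $\int_\Gamma G(s,\xi,a)\dd\xi\le Cs^{-1/2}$ for $s\le T$. It follows that $\mathcal R:=\{y_u(T,\cdot)\mid u\in\Uad\}$ is a compact convex subset of $C(\Obar)$. In particular, \eqref{eq:P} is solvable. For a measure $\mu$ on $\Obar$, the adjoint state in the reversed time $s=T-t$ is
\[
p_\mu(s,z):=\int_{\Obar}G(s,z,a)\dd\mu(a).
\]
It is analytic in $s>0$. The next two propositions are essentially known, cf.\ \cite{GW,SW}. We prove them in the form that we need.

\begin{proposition}[Finite order of vanishing]\label{prop:order}
If $\mu\ne0$, then the restriction of $p_\mu$ to $(0,\infty)\times\Gamma$ does not vanish to infinite order at any point. In particular, it is nonzero almost everywhere.
\end{proposition}

\begin{proof}
Write $p_\mu=\sum_k\e^{-\lambda_ks}\phi_k$, where the $\lambda_k$ are the distinct Neumann eigenvalues and $\phi_k$ lies in the $k$-th eigenspace. For $s>0$, the series converges with all derivatives. Suppose that the restriction vanishes to infinite order at $(s_0,\xi_0)$. By analyticity in $s$ and uniqueness of Dirichlet series, each $\phi_k$ vanishes at $\xi_0$ together with all its tangential derivatives. The equations $\partial_\nu\phi_k=0$ and $-\Delta\phi_k=\lambda_k\phi_k$ then show that all derivatives of $\phi_k$ vanish at $\xi_0$.

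Even reflection in boundary normal coordinates extends $\phi_k$ to a solution of an elliptic equation with Lipschitz leading coefficients. Such equations have the strong unique continuation property \cite{AKS}, so $\phi_k=0$. Hence $p_\mu=0$, and letting $s\to0$ gives $\mu=0$. The last assertion follows from Lemma~\ref{lem:rolle}.
\end{proof}

\begin{proposition}[Optimality conditions]\label{prop:opt}
Suppose that \eqref{eq:P} has optimal value $J>0$. Then the optimal control $\bar u$ is unique, and there is a measure $\mu$ with $|\mu|(\Obar)=1$ such that $\bar u$ and its state $\bar y$ satisfy
\begin{equation}\label{eq:opt}
\begin{gathered}
|\bar y(T,\cdot)-y_d|\le J\ \text{ on }\Obar,\qquad\bar y(T,\cdot)-y_d=\pm J\ \text{ on }K_\pm,\\
\bar u(t,\xi)=-\sgn p_\mu(T-t,\xi)\ \text{ a.e.\ on }\Sigma.
\end{gathered}
\end{equation}
Conversely, if \eqref{eq:opt} holds for some $\mu\ne0$ and $J>0$, then $\bar u$ is optimal and $J$ is the optimal value.
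\end{proposition}

\begin{proof}
By Fubini's theorem, $\int y_u(T,\cdot)\dd\mu=\int_\Sigma p_\mu(T-t,\xi)u(t,\xi)\dd\xi\dd t$. For $\mu\ne0$, Proposition~\ref{prop:order} shows that $-\sgn p_\mu(T-\cdot,\cdot)$ is the only minimizer of this expression on $\Uad$.

Separating $\mathcal R-y_d$ from the open ball of radius $J$ yields a measure of norm one with $\int(y_u(T,\cdot)-y_d)\dd\mu\ge J$ for all $u\in\Uad$. Every optimal control gives equality. This proves \eqref{eq:opt} and uniqueness. Conversely, if \eqref{eq:opt} holds and $\mu$ is normalized, then
\[
\|y_u(T,\cdot)-y_d\|_{C(\Obar)}\ge\int(y_u(T,\cdot)-y_d)\dd\mu\ge\int(\bar y(T,\cdot)-y_d)\dd\mu=J\qquad\forall u\in\Uad.\qedhere
\]
\end{proof}

From now on, we use the representative of $\bar u$ given by \eqref{eq:opt}. We let $\mathcal N(\xi)\in\{0,1,\dots,\infty\}$ be the number of sign changes of $\bar u(\cdot,\xi)$ on $(0,T)$. By analyticity in time, the essential variation of $\bar u(\cdot,\xi)$ is $2\mathcal N(\xi)$.

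The following lemma connects \eqref{eq:P} with Section~\ref{sec:3}.

\begin{lemma}[The heat kernel on a convex boundary]\label{lem:kernel}
Let $\Omega$ be convex. Then $\widehat G(s,z,a):=\e^{|z-a|^2/(4s)}G(s,z,a)$ satisfies
\begin{equation}\label{eq:gauss}
cs^{d/2}\le\widehat G(s,z,a)\le Cs^{-d}\qquad\forall s\in(0,1/2],\ z,a\in\Obar.
\end{equation}
Further, let $\gamma$ be a smooth parametrization of a part of $\Gamma$, defined near the closure of a ball $O\subset\R^{d-1}$. Then
\[
K:=\Obar,\qquad\psi(x,a):=\tfrac14|\gamma(x)-a|^2,\qquad A(\sigma,x,a):=\widehat G(1/\sigma,\gamma(x),a)
\]
satisfy \textup{(A1)} and \textup{(A2)} with $\varepsilon=1/8$ and $\sigma_*$ sufficiently large.
\end{lemma}

\begin{proof}
The vector $b(x,a)$ determines the length and the tangential part of $a-\gamma(x)$. By convexity, the component of $a-\gamma(x)$ along $\nu(\gamma(x))$ is nonpositive, so it is determined as well. This proves (A1).

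\smallskip
\emph{Step 1: Proof of \eqref{eq:gauss}.}
Fix $a\in\Obar$ and put $U:=G(\cdot,\cdot,a)$. All constants below are independent of $a$. As $\Omega$ is convex, the Harnack inequality of Li and Yau \cite{LY} holds:
\begin{equation}\label{eq:LY}
U(t,z)\le U(t',z')\Bigl(\frac{t'}t\Bigr)^{d/2}\exp\Bigl(\frac{|z-z'|^2}{4(t'-t)}\Bigr)\qquad\forall\,0<t<t',\ z,z'\in\Obar.
\end{equation}
The eigenfunction expansion gives $U(s^2,a)\ge1/|\Omega|$. Applying \eqref{eq:LY} between $(s^2,a)$ and $(s,z)$ yields the lower bound.

For the upper bound, we use the Davies--Gaffney inequality \cite{Davies}
\[
\int_M\int_{M'}G(t,z',a')\dd a'\dd z'\le(|M||M'|)^{1/2}\e^{-\dist(M,M')^2/(4t)}
\]
with $M=\Omega\cap B(z,s)$, $M'=\Omega\cap B(a,s)$, and $t=s+2s^2$. Applying \eqref{eq:LY} once in each variable shows that $G(s,z,a)\le CG(t,z',a')$ on $M\times M'$. Since $|M|,|M'|\ge cs^d$ and $\dist(M,M')^2/t\ge|z-a|^2/s-C$, the upper bound follows. Thus the first part of (A2) holds with $N=d+1$.

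\smallskip
\emph{Step 2: Slow variation.}
Fix $\rho\ge1$ and let $s_0$ be small. We claim that
\begin{equation}\label{eq:slow}
\widehat G(s,\xi,a)=\bigl(1+O(s_0^{1/6})\bigr)\widehat G(s_0,\xi_0,a)
\end{equation}
for all $\xi,\xi_0\in\Gamma$ and $s$ with $|\xi-\xi_0|\le\rho s_0$ and $|s-s_0|\le\rho s_0^2$.

Let $g(\tau,z):=(4\pi\tau)^{-d/2}\e^{-|z|^2/(4\tau)}$ and $z_\tau:=\xi+(\tau/s)(a-\xi)$. Completing the square gives
\begin{equation}\label{eq:square}
\frac{|\xi-z|^2}{4\tau}+\frac{|z-a|^2}{4(s-\tau)}=\frac{|\xi-a|^2}{4s}+\frac{s|z-z_\tau|^2}{4\tau(s-\tau)}.
\end{equation}
For $0<\tau\le s/2$ and $z\in\Obar$, we obtain
\begin{equation}\label{eq:bridge}
\frac{g(\tau,\xi-z)U(s-\tau,z)}{U(s,\xi)}
\le\frac C{\tau^{d/2}}\min\Bigl\{1,\ s^{-3d/2}\e^{-|z-z_\tau|^2/(4\tau)}\Bigr\}
\le\frac{Cs^{-1/20}}{\tau^{d/2}}\e^{-c|z-z_\tau|^2/\tau}.
\end{equation}
The first entry of the minimum comes from \eqref{eq:LY}, and the second from \eqref{eq:gauss} and \eqref{eq:square}. The last inequality uses $\min\{1,w\}\le w^{1/(30d)}$.

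Set $h:=s_0^{3/2}$ and $t_0:=s_0-h$. We differentiate $t\mapsto\int_\Omega g(s-t,\xi-z)U(t,z)\dd z$, apply Green's formula, and integrate over $(t_0,s)$. Since $\xi\in\Gamma$, this gives
\[
\frac12U(s,\xi)=\int_\Omega g(s-t_0,\xi-z)U(t_0,z)\dd z
+\int_0^{s-t_0}\!\!\int_\Gamma\frac{(\eta-\xi)\cdot\nu(\eta)}{2\tau}g(\tau,\xi-\eta)U(s-\tau,\eta)\dd\eta\dd\tau.
\]
The smoothness of $\Gamma$ implies
\[
|(\eta-\xi)\cdot\nu(\eta)|\le C|\eta-\xi|^2\le C\Bigl(|\eta-z_\tau|^2+\frac{\tau^2}{s^2}\Bigr),\qquad
\int_\Gamma\e^{-c|\eta-z_\tau|^2/\tau}\dd\eta\le C\tau^{(d-1)/2}.
\]
By \eqref{eq:bridge}, the boundary term is therefore bounded by
\[
Cs^{-1/20}U(s,\xi)\int_0^{2h}\tau^{-1/2}\Bigl(1+\frac\tau{s^2}\Bigr)\dd\tau\le Cs_0^{1/5}U(s,\xi).
\]
Now let $\tau:=s-t_0$. Using \eqref{eq:square} once more, we arrive at
\begin{equation}\label{eq:rep}
\widehat G(s,\xi,a)=\bigl(2+O(s_0^{1/5})\bigr)\int_\Omega(4\pi\tau)^{-d/2}\exp\Bigl(-\frac{s|z-z_\tau|^2}{4\tau t_0}\Bigr)\widehat G(t_0,z,a)\dd z.
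\end{equation}

Let $z_*$ be the value of $z_\tau$ for $(s,\xi)=(s_0,\xi_0)$. We have $\tau=h(1+O(s_0^{1/2}))$ and $z_\tau=z_*+O(s_0)$. By \eqref{eq:gauss}, the region $|z-z_*|>s_0^{2/3}$ contributes at most $s_0^{-C}\exp(-cs_0^{-1/6})\widehat G(s,\xi,a)$ to \eqref{eq:rep}. In the remaining region, the exponent is $O(s_0^{-1/6})$. It differs from its value for $(s_0,\xi_0)$ by at most
\[
Cs_0^{1/2}s_0^{-1/6}+Cs_0\,s_0^{2/3}/h\le Cs_0^{1/6}.
\]
The integrands are positive, so comparing \eqref{eq:rep} for $(s,\xi)$ and $(s_0,\xi_0)$ proves \eqref{eq:slow}.

\smallskip
\emph{Step 3: Derivatives.}
For $|t-s_0|\le\rho s_0^2$ and $z\in\Obar\cap B(\xi_0,\rho s_0)$, the estimates \eqref{eq:LY} and \eqref{eq:slow}, the latter with $2\rho$, give
\[
U(t,z)\le CU(s_0+2\rho s_0^2,\xi_0)\le CU(s_0,\xi_0).
\]
Rescale time by $s_0^2$ and space by $s_0$. The domains $(\Omega-\xi_0)/s_0$ are uniformly smooth. The local Schauder estimates for the Neumann problem \cite[Chapter IV]{LSU} therefore bound every derivative of the rescaled function $U/U(s_0,\xi_0)$ on a cylinder of half the size.

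Take $\sigma=1/s_0$, $\xi_0=\gamma(x)$, and $\rho$ large. It follows that
\[
w(\zeta_0,\zeta'):=\frac{A(\sigma+\zeta_0,x+\zeta'/\sigma,a)}{A(\sigma,x,a)}-1
\]
is uniformly bounded in $C^k(B(0,1))$ for every $k$. By \eqref{eq:slow}, $\|w\|_{C^0}\le C\sigma^{-1/6}$. Interpolation gives $\|w\|_{C^k}\le C_k\|w\|_{C^0}^{3/4}\|w\|_{C^{4k}}^{1/4}\le C_k\sigma^{-1/8}$. Evaluating the derivatives at the origin completes the proof of (A2).
\end{proof}

\begin{theorem}[Finite bang-bang principle]\label{th:convex}
Let $\Omega$ be convex, let $y_d\in C(\Obar)$, and suppose that \eqref{eq:P} has optimal value $J>0$. Let $\bar u$ and $\mu$ be as in Proposition~\ref{prop:opt}. Then the following is true:
\begin{enumerate}[label=\textup{\roman*)}]
\item The control $\bar u$ belongs to $BV(\Sigma)$, and
\[
|D\bar u|(\Sigma)+\int_\Gamma\mathcal N(\xi)\dd\xi\le C.
\]
The constant depends only on $\Omega$, $T$, a modulus of continuity of $y_d$, and a positive lower bound for $J$.
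\item The closed set $E:=\{\xi\in\Gamma\mid\dist(\xi,K_+)=\dist(\xi,K_-)\}$ satisfies $\mathcal H^{d-2}(E)<\infty$.
\item For every $\xi\in\Gamma\setminus E$, we have $\mathcal N(\xi)<\infty$ and, for all $t$ sufficiently close to $T$,
\[
\bar u(t,\xi)=\sgn\bigl(\dist(\xi,K_+)-\dist(\xi,K_-)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The compact set $\mathcal R$ is equicontinuous. By \eqref{eq:opt}, we thus have $\mu\in\mathcal M_\delta(\Obar)$ for some $\delta>0$ that depends only on the quantities listed in i). In the setting of Lemma~\ref{lem:kernel}, the function \eqref{eq:f} is $p_\mu(1/\sigma,\gamma(x))$. We cover $\Gamma$ by finitely many sets $\gamma(V)$, with $V$ from Theorem~\ref{th:laplace}. This bounds the variation of $\sgn p_\mu$ on $(0,s_0)\times\Gamma$, where $s_0\in(0,T)$ and the bound are uniform in $\mu\in\mathcal M_\delta(\Obar)$.

In local coordinates, each derivative of the trace of $p_\mu$ is continuous in $(\mu,s,\xi)$ on the compact set $\mathcal M_\delta(\Obar)\times[s_0/2,T]\times\Gamma$. At each point of this set, some derivative is nonzero by Proposition~\ref{prop:order}. After a fixed rescaling, Lemma~\ref{lem:rolle} therefore applies with uniform $m$ and $M$. This bounds the remaining variation. The estimate for $\mathcal N$ follows from \eqref{eq:slice}, and i) is proved.

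For ii), we work in one of the sets $\gamma(V)$ and use the clusters of Section~\ref{sec:3}. Put $\psi_i(x):=\inf_{a\in K_i}\psi(x,a)$. If $\gamma(x)\in E$, then $\psi_i(x)=\psi_j(x)$ for some pair, which must be of type II by \eqref{eq:cluster}. For such a pair, $\psi_i-\psi_j$ is Lipschitz and increases at rate at least $4\kappa$ in the direction $e_{ij}$. Its zero set in $V$ thus lies in a Lipschitz graph over $e_{ij}^\perp\cong\R^{d-2}$. There are only finitely many pairs and charts, so ii) follows.

Finally, suppose that $\dist(\xi,K_+)<r<r':=\dist(\xi,K_-)$. Then $\mu(B(\xi,r)\cap K_+)>0$, and \eqref{eq:gauss} gives
\[
p_\mu(s,\xi)\ge cs^{d/2}\e^{-r^2/(4s)}-Cs^{-d}\e^{-r'^2/(4s)}>0
\]
for small $s$, with $c$ depending on $\mu$, $\xi$, and $r$. By analyticity, $p_\mu(\cdot,\xi)$ has finitely many zeros in $(0,T]$. The other case is symmetric.
\end{proof}

\begin{remark}
Theorem~\ref{th:convex} also covers the problem of reaching the set $\{y\mid\|y-y_d\|_{C(\Obar)}\le\epsilon\}$, $\epsilon>0$, in minimal time. Indeed, suppose that a control does so at the minimal time $T>0$. The states are continuous in time with values in $C(\Obar)$, so no control achieves an error below $\epsilon$ at time $T$. The time-optimal control therefore solves \eqref{eq:P} with $J=\epsilon$.
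\end{remark}

\section{Construction of chattering solutions}\label{sec:5}

Theorem~\ref{th:convex} allows chattering only at equidistant points. We now show that equidistance can always be turned into chattering. Since $\Omega$ need not be convex in this section, we replace \eqref{eq:gauss} by Varadhan's formula
\begin{equation}\label{eq:varadhan}
\lim_{s\to0}\bigl(-4s\log G(s,z,a)\bigr)=\dist_\Omega(z,a)^2\quad\text{uniformly for }z,a\in\Obar.
\end{equation}
Norris \cite{Norris} proved this formula, locally uniformly, for the heat kernels of Lipschitz Riemannian manifolds. To include boundary points, one applies his result to the double of $\Obar$. If $\widetilde G$ is the heat kernel of the double and $a^*$ is the mirror image of $a$, then $G(s,z,a)=\widetilde G(s,z,a)+\widetilde G(s,z,a^*)$. The distance from $z$ to $a$ in the double is $\dist_\Omega(z,a)$, and that to $a^*$ is not smaller. This gives \eqref{eq:varadhan}.

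\begin{lemma}[Equidistance produces chattering]\label{lem:hump}
Let $W\subset\Gamma$ and $M_+,M_-\subset\Omega$ be nonempty compact sets with $M_+\cap M_-=\emptyset$ and
\[
\dist_\Omega(\xi,M_+)=\dist_\Omega(\xi,M_-)\qquad\forall\xi\in W.
\]
Then there are a target $y_d\in C_c^\infty(\Omega)$ with positive optimal value and times $t_k\uparrow T$ such that $\bar u=(-1)^{k+1}$ in a neighborhood of $\{t_k\}\times W$ for every $k$.
\end{lemma}

\begin{proof}
Choose $r>0$ such that the closed $r$-neighborhoods $N_\pm$ of $M_\pm$ are disjoint subsets of $\Omega$, and let $0<r_1<r_2<\dots<r$. Let $M_k$ be the closed $r_k$-neighborhood of $M_+$ for even $k$ and of $M_-$ for odd $k$. Put
\[
p_k(s,\xi):=\int_{M_k}G(s,\xi,a)\dd a\in(0,1].
\]
On $W$, we have $\dist_\Omega(\cdot,M_k)=\dist_\Omega(\cdot,M_+)-r_k>0$. The set $M_k$ is a union of balls of radius $r_k$, so \eqref{eq:varadhan} implies $-4s\log p_k\to\dist_\Omega(\cdot,M_k)^2$ uniformly. For $l<k$, it follows that $p_l/p_k\to0$ uniformly on $W$ as $s\to0$.

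Start with $c_1:=1$ and $s_0:=T$. Given $c_1,\dots,c_k>0$ and $s_{k-1}$, choose $s_k\in(0,s_{k-1}/2)$ such that
\[
\sum_{l<k}c_lp_l\le\tfrac12c_kp_k\quad\text{on }\{s_k\}\times W,
\]
and set $c_{k+1}:=\frac14c_k\min_Wp_k(s_k,\cdot)\le c_k/4$. Then $\sum_{l>k}c_lp_l\le\frac43c_{k+1}\le\frac13c_kp_k$ on $\{s_k\}\times W$. Let $\mu$ be the measure with the bounded density
\begin{equation}\label{eq:w}
w:=\sum_{k=1}^\infty(-1)^kc_k\mathbf 1_{M_k}.
\end{equation}
We have $K_\pm\subset N_\pm$, and $p_\mu$ has the sign $(-1)^k$ on $\{s_k\}\times W$.

Define $t_k:=T-s_k$ and $\bar u(t,\xi):=-\sgn p_\mu(T-t,\xi)$, and let $\bar y$ be the state of $\bar u$. By interior regularity, $\bar y(T,\cdot)\in C^\infty(\Omega)$. Choose $J>\|\bar y(T,\cdot)\|_{C(\Obar)}$ and functions $\zeta_\pm\in C_c^\infty(\Omega;[0,1])$ with disjoint supports and $\zeta_\pm=1$ on $N_\pm$. Set
\[
y_d:=\zeta_+\bigl(\bar y(T,\cdot)-J\bigr)+\zeta_-\bigl(\bar y(T,\cdot)+J\bigr)\in C_c^\infty(\Omega).
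\]
The error $\bar y(T,\cdot)-y_d=(1-\zeta_+-\zeta_-)\bar y(T,\cdot)+J(\zeta_+-\zeta_-)$ has modulus at most $J$ and equals $\pm J$ on $N_\pm$. Thus \eqref{eq:opt} holds, and $\bar u$ is the optimal control by Proposition~\ref{prop:opt}.
\end{proof}

\begin{remark}[Sharpness of Theorem~\ref{th:convex}]~
\begin{enumerate}[label=\roman*)]
\item Let $\Omega$ be convex. Take two distinct points of $\Omega$ as $M_\pm$, and let $W$ be the intersection of their bisecting hyperplane with $\Gamma$. Then $\mathcal H^{d-2}(W)>0$, and Lemma~\ref{lem:hump} gives $\mathcal N=\infty$ on $W$. The dimension of the exceptional set in Theorem~\ref{th:convex} is thus optimal in every smooth convex domain.
\item The choice of the norm and the continuity of $y_d$ both matter. For small $r>0$, the construction of \eqref{eq:w} also works with $W=\Gamma$ and $M_k=\{a\in\Omega\mid\dist(a,\Gamma)\ge r/k\}$. The resulting $\bar u$ chatters at every boundary point and is the only minimizer of $u\mapsto\int_\Omega w\,y_u(T,\cdot)\dd a$. By H\"older's inequality, it is the optimal control for the $L^2$-distance to $\bar y(T,\cdot)-w$ and for the $L^\infty$-distance to $\bar y(T,\cdot)-\sgn w$, with positive values. This applies to $d=1$ too, so the classical principle does not extend to all $y_d\in L^\infty(0,1)$.
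\end{enumerate}
\end{remark}

\begin{lemma}[Large equidistant sets]\label{lem:branch}
If $\Omega$ is not convex, then there are sets $W,M_+,M_-$ as in Lemma~\ref{lem:hump} such that $W$ has nonempty interior in $\Gamma$.
\end{lemma}

\begin{proof}
A smooth bounded domain whose boundary has nonnegative principal curvatures is convex \cite[Section 2.1]{Hormander}. Hence there are $o\in\Gamma$ and a unit tangent vector $\theta_0$ at $o$ such that $\lambda_0:=c_{\theta_0}''(0)\cdot\nu(o)>0$. Here, $c_\theta$ is the geodesic of $\Gamma$ with $c_\theta(0)=o$ and $c_\theta'(0)=\theta$.

Let $\Theta$ be a small closed neighborhood of $\theta_0$ in the set of unit tangent vectors at $o$, and let $\ell>0$ be small. For $\theta\in\Theta$, we have $c_\theta''=\lambda\,\nu(c_\theta)$ on $[0,\ell]$, where the function $\lambda$ is as close to $\lambda_0$ as we wish. Let $\varrho$ be the signed distance to $\Gamma$, positive in $\Omega$. Differentiating $\varrho(c_\theta)=0$ twice gives $\nabla^2\varrho(c_\theta)[c_\theta',c_\theta']=\lambda$. By Taylor's theorem, we may thus assume that
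\begin{equation}\label{eq:depth}
\tfrac25\lambda_0t^2\le\varrho\bigl(c_\theta(r)+tc_\theta'(r)\bigr)\le\tfrac35\lambda_0t^2\qquad\forall\theta\in\Theta,\ r,t\in[0,\ell].
\end{equation}
Let $\omega_{\theta,r}\colon[0,\ell]\to\R^d$ be the unit-speed curve that follows $c_\theta$ up to time $r$ and then continues along the tangent line. It is of class $C^{1,1}$ and stays in $\Obar$ by \eqref{eq:depth}.

We claim that $\omega=\omega_{\theta,r}$ is a shortest path in $\Obar$. Let $\omega+\varphi\colon[0,\ell]\to\Obar$ be a constant-speed path of length $\tilde\ell$ with the same endpoints. The uniform exterior ball condition gives $\nu(\xi)\cdot(z-\xi)\le C|z-\xi|^2$ for $\xi\in\Gamma$ and $z\in\Obar$. Since $\lambda>0$, it follows that $\omega''\cdot\varphi\le C|\varphi|^2$ a.e. Integration by parts and Poincar\'e's inequality yield
\[
\frac{\tilde\ell^2}{\ell}=\int_0^\ell|\omega'+\varphi'|^2\dd t
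=\ell+\int_0^\ell\bigl(|\varphi'|^2-2\omega''\cdot\varphi\bigr)\dd t
\ge\ell+(1-C\ell^2)\int_0^\ell|\varphi'|^2\dd t.
\]
For small $\ell$, this proves the claim.

Now define the compact sets
\[
M_+:=\{\omega_{\theta,\ell/3}(\ell)\mid\theta\in\Theta\},\qquad
M_-:=\{\omega_{\theta,2\ell/3}(\ell)\mid\theta\in\Theta\},
\]
\[
W:=\{c_\theta(t)\mid\theta\in\Theta,\ 0\le t\le\ell/3\}.
\]
By \eqref{eq:depth}, $\varrho\ge\frac8{45}\lambda_0\ell^2$ on $M_+$ and $0<\varrho\le\frac3{45}\lambda_0\ell^2$ on $M_-$. So $M_\pm$ are disjoint subsets of $\Omega$. The exponential map of $\Gamma$ at $o$ is a diffeomorphism near zero, so $W$ has nonempty interior.

Let $\xi=c_\theta(t)\in W$. All points of $M_\pm$ have intrinsic distance $\ell$ from $o$, and the triangle inequality gives $\dist_\Omega(\xi,M_\pm)\ge\ell-t$. Both $\omega_{\theta,\ell/3}$ and $\omega_{\theta,2\ell/3}$ pass through $\xi$ at time $t$. Hence both distances equal $\ell-t$.
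\end{proof}

Combining these results gives the announced characterization.

\begin{theorem}[Convexity and the finite bang-bang principle]\label{th:main}
Let $\Omega\subset\R^d$, $d\ge2$, be bounded, connected, and open with $C^\infty$-boundary, and let $T>0$. The following statements are equivalent:
\begin{enumerate}[label=\textup{\roman*)}]
\item The domain $\Omega$ is convex.
\item For every $y_d\in C(\Obar)$ for which \eqref{eq:P} has a positive optimal value, the optimal control belongs to $BV(\Sigma)$.
\item For every such $y_d$, the optimal control switches finitely often at almost every point of $\Gamma$.
\item There is no $y_d\in C_c^\infty(\Omega)$ with positive optimal value whose optimal control switches infinitely often at every point of a nonempty open subset of $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:convex} shows that i) implies ii). The slicing formula \eqref{eq:slice} leads from ii) to iii), and iv) is a consequence of iii). If $\Omega$ is not convex, then iv) fails by Lemmas~\ref{lem:hump} and~\ref{lem:branch}.
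\end{proof}

Theorem~\ref{th:laplace} uses the heat kernel only through (A1) and (A2). We have not verified these conditions for Robin boundary conditions or variable coefficients, and our results do not cover domains with corners.

\end{document}
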